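\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}

\title{A converse to Stein's theorem for mixtures in the residual subspace of the Fisher-Rao metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng and Tong split the tangent space at a density $f$ as $S\oplus S^\perp$, where $S$ is spanned by the partial derivatives of $f$. In a location model, their {\it Geometric Alignment Postulate} says that every nuisance direction lies in $S^\perp$. Stein observed that symmetry guarantees this. We ask whether anything else can, when the nuisance ranges over a convex set and the data contain Gaussian noise.

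We prove a {\it Rigidity Theorem}. Take two Gaussian location mixtures on the line whose mixing laws have tails lighter than every Gaussian. If their component variances are equal, assume also that the likelihood ratio has finitely many critical points, as it does for distinct finite mixtures. Then the segment joining the two densities is tangent to $S^\perp$ if and only if they have a common centre of symmetry or one is proportional to a power of the other. The tail condition is sharp.

A {\it converse to Stein's theorem} follows. A convex model of analytic densities that contains two distinct finite normal mixtures with one common variance admits an adaptive location estimator if and only if all its members are symmetric about one point. For convex models closed under adding Gaussian noise, alignment implies symmetry on the line with no further assumption, but it does not in dimension five.
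\end{abstract}

\section{Introduction}

\subsection{When Is a Mixture Direction Purely Residual?}

Non-parametric information geometry regards a probability density function (pdf) as a point of an infinite-dimensional manifold $M$ with the Fisher-Rao metric. Cheng and Tong (2025) extract a finite-dimensional object from this manifold through the decomposition
$$T_fM=S\oplus S^\perp,\qquad S=\mathrm{span}\{\partial_1f,\dots,\partial_nf\}.$$
The metric on the {\it Covariate Subspace} $S$ is their Covariate Fisher Information Matrix $\mathbf G_f$. They identify $\mathbf G_f$ with the efficient information of a semi-parametric model by postulating that the efficient score is $\nabla\log f$. They suggest that this holds widely, and check it for the normal model with unknown variance.

For a location parameter, the postulate requires the model of shapes to be everywhere tangent to the {\it Residual Subspace} $S^\perp$. Any single curve of shapes can be made tangent to $S^\perp$ by recentring its members, as in Cox and Reid (1987). However, a specification of the errors such as ``mean zero'', ``median zero'' or ``symmetric about zero'' is preserved by mixing, and recentring generally destroys this property. We therefore ask:
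\begin{quote}
{\it Which convex sets of pdfs are tangent to $S^\perp$? Must they be symmetric?}
\end{quote}

Our answers are the following. (i) In general they need not be: every pdf on the line lies in an infinite-dimensional convex set of this kind. (ii) Gaussian noise added to a light-tailed signal makes the problem rigid, and we find the exact tail threshold (Theorems 1 and 2). (iii) Two such members force a whole convex model to be symmetric (Theorem 3). (iv) The hypotheses can be relaxed when the noise level varies, but the restriction on the dimension cannot be dropped (Theorems 4 and 5). All proofs are in the Appendix.

\subsection{Adaptive Estimation and the Moment Problem}

Stein (1956) showed that orthogonality to the nuisance scores is necessary for estimating a parameter as well as if the nuisance were known, and that it holds for a centre of symmetry. Stone (1975) constructed an estimator that is adaptive over all symmetric laws. Bickel (1982) developed the orthogonality condition for convex models; van der Vaart and Wellner (2021) review the subject. Symmetry is not necessary in general: Jones and Anaya-Izquierdo (2011) found orthogonal parameters in skew two-piece families. In variational inference, Margossian, Rankin and Saul (2025) showed that matching two centres of symmetry gives a stationary point of every $f$-divergence. These results go from a structure to orthogonality. We know of no earlier theorem that derives symmetry from orthogonality along a mixture.

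Our condition turns out to be a transcendental form of the {\it polynomial moment problem}, which asks when $\int_a^bP^k\,dQ=0$ for all $k$. Christopher (2000) treated that problem when $a,b$ are not critical points of $P$, and Pakovich and Muzychuk (2009) solved it in general. We borrow from this literature the plan of passing from moments to a relation among inverse branches, and then to a common compositional factor. For entire functions, common factors were constructed by Eremenko and Rubel (1996); see also Ng (2001). The finite monodromy group used for polynomials is not available here. In its place we use the gap between the decay of the Gaussian kernel and the growth allowed by the mixing law.

\subsection{The Non-Parametric Manifold}

Let $M$ be the convex set of smooth positive pdfs on $\R^n$ with finite G-entropy $H_G(f)=\int\|\nabla f\|^2/f\,dx$. By the Cauchy-Schwarz inequality, $\nabla f$ is integrable for $f\in M$. The Fisher-Rao metric and the Covariate Fisher Information Matrix are
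$$g_f(h_1,h_2)=\int\frac{h_1h_2}{f}\,dx,\qquad(\mathbf G_f)_{ij}=g_f(\partial_if,\partial_jf).$$
We write $\gamma_t$ for the pdf of $N(0,tI)$. For every probability measure $\mu$, the Gaussian mixture $\mu*\gamma_t$ is real-analytic and belongs to $M$.

\section{Geometric Alignment along Mixtures}

\subsection{Aligned Pairs and the Likelihood Ratio}

For $f,q\in M$, put $f_w=(1-w)f+wq$. This mixture geodesic has tangent vector $h=q-f$, whose cross-information vector is
$$\mathbf v(w)=\int(q-f)\,\nabla\log f_w\,dx,\qquad0<w<1.$$
If $f\ne q$, the efficient information for $\theta$ in the model $f_w(x+\theta)$ with $w$ unknown is
\begin{equation}\label{eff}
\mathbf I_{eff}=\mathbf G_{f_w}-\frac{\mathbf v(w)\mathbf v(w)^T}{g_{f_w}(h,h)}.
\end{equation}
Thus the postulate holds at $f_w$ exactly when $\mathbf v(w)=0$, that is, when $h\in S^\perp$.

\begin{definition}{\bf (Aligned Pair and Aligned Model)}
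The pair $(f,q)$ is aligned if $\mathbf v(w)=0$ for all $w\in(0,1)$. A convex model $\F\subset M$ is aligned if every pair in it is aligned.
\end{definition}

The segment joining an aligned pair is an aligned convex model.

\begin{lemma}\label{forms}{\bf (Equivalent Forms of Alignment)}
The function $\mathbf v$ is real-analytic on $(0,1)$, and the following are equivalent.
\begin{enumerate}
\item[(a)] The pair $(f,q)$ is aligned.
\item[(b)] $\int u^k\,\nabla f\,dx=0$ for all integers $k\ge0$, where $u=(q-f)/(q+f)$.
\item[(c)] $\int\phi(q/f)\,\nabla f\,dx=0$ for every bounded Borel function $\phi$.
\item[(d)] For every convex $\varphi\in C^1[0,\infty)$ with bounded derivative, the divergence $\int q(x)\,\varphi\big(f(x+a)/q(x)\big)\,dx$ is stationary at $a=0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{joint}{\bf (Several Likelihood Ratios)}
If $f,q_1,q_2,\dots$ belong to an aligned convex model, then
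$$\int\phi(q_1/f,q_2/f,\dots)\,\nabla f\,dx=0$$
for every bounded Borel function $\phi$.
\end{lemma}

\subsection{Two Sources of Alignment}

From now on $n=1$, except in Theorem 5(b).

\begin{example}{\bf (Symmetry)}
If $f$ and $q$ are symmetric about $m$, the integrand in Lemma \ref{forms}(c) is odd about $m$. So the pair is aligned.
\end{example}

\begin{example}{\bf (Functional Dependence)}
Since $f(\pm\infty)=0$, we have $\int\psi(f)f'\,dx=0$ for every bounded Borel $\psi$. So the pair is aligned whenever $q$ is a function of $f$. In particular, for any $p\in M$, the finite mixtures of the normalized powers $p,p^2,p^3,\dots$ form an infinite-dimensional aligned convex model.
\end{example}

If $p$ is an asymmetric finite normal mixture, every member of this last model is also an asymmetric finite normal mixture. Hence smoothness alone, even analyticity, cannot yield a converse to Stein's theorem.

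\section{Rigidity of Alignment under Gaussian Noise}

\subsection{Light Mixing Laws and Tame Pairs}

\begin{definition}{\bf (Light Law, Tame Pair, Small Function)}
A probability measure $\mu$ is light if $\int e^{\lambda y^2}d\mu(y)<\infty$ for every $\lambda>0$. A pair $(f,q)$ is tame if $(q/f)'$ has finitely many real zeros. An entire function $E$ is small if $\log^+|E(z)|=o(|z|^2)$.
\end{definition}

Every law of bounded support is light. The small functions form a ring that is closed under differentiation and under $z\mapsto-z$.

\begin{lemma}\label{small}{\bf (The Growth Gap)}
\begin{enumerate}
\item[(a)] If $E$ is small and $E(x)=O(e^{-\delta x^2})$ as $x\to+\infty$ for some $\delta>0$, then $E\equiv0$.
\item[(b)] If $\mu$ is light, then $\mu*\gamma_s(z)=e^{-z^2/(2s)}A(z)$ with $A$ small. On the real line, $\log A(x)=o(x^2)$ and $A'(x)/A(x)=o(|x|)$.
\end{enumerate}
\end{lemma}

Part (a) is classical, and we include its proof for completeness.

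\begin{lemma}\label{tame}{\bf (Sufficient Conditions for Tameness)}
Let $\mu,\nu$ be light, and let $f=\mu*\gamma_s$ and $q=\nu*\gamma_t$ be distinct. The pair is tame in each of the following cases.
\begin{enumerate}
\item[(a)] $s\ne t$.
\item[(b)] $\mu$ and $\nu$ have finite support.
\item[(c)] A version of $d\nu/d(\mu+\nu)$ is monotone, and not $(\mu+\nu)$-almost everywhere constant, on some half-line $(b,\infty)$, and likewise on some half-line $(-\infty,b')$.
\end{enumerate}
\end{lemma}

\subsection{The Rigidity Theorem}

Alignment gives a linear relation among the values of $f$ at all the points where $q/f$ takes a given value. The next lemma separates the two outermost points from the others.

\begin{lemma}\label{match}{\bf (Matching of the Tails)}
Let $f=\mu*\gamma_s$ and $q=\nu*\gamma_t$ form a tame pair, with $\mu,\nu$ light, and suppose that they belong to an aligned convex model $\F$. Then there is a real-analytic map $\iota$, defined for all large $x$, such that $\iota'<0$, $\iota(+\infty)=-\infty$, and
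$$p(\iota(x))=p(x)\qquad\text{for every real-analytic }p\in\F.$$
\end{lemma}

We also need a form of the construction of Eremenko and Rubel (1996) and Ng (2001).

\begin{lemma}\label{factor}{\bf (Common Right Factor)}
Let $f,q$ be non-constant entire functions. Let $\iota$ be real-analytic on an interval, with $\iota'\ne0$, $f\circ\iota=f$ and $q\circ\iota=q$. Then there are a domain $\Omega$ equal to $\C$ or $\C\setminus\{0\}$, a holomorphic map $W:\C\to\Omega$, and holomorphic functions $F_1,F_2$ on $\Omega$ such that
$$f=F_1\circ W,\qquad q=F_2\circ W,\qquad W\circ\iota=W.$$
\end{lemma}

\begin{theorem}{\bf (Rigidity of Alignment)}
Let $\mu,\nu$ be light, and let $f=\mu*\gamma_s$ and $q=\nu*\gamma_t$ be distinct. If $s=t$, assume that the pair is tame. Then $(f,q)$ is aligned if and only if at least one of the following holds:
\begin{enumerate}
\item[(a)] $f$ and $q$ are symmetric about a common point;
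\item[(b)] $q^t/f^s$ is constant.
\end{enumerate}
When $s=t$, only (a) can occur.
\end{theorem}

If neither alternative holds, Lemma \ref{forms} and \eqref{eff} give $\mathbf I_{eff}<\mathbf G_{f_w}$ for all $w$ outside a discrete subset of $(0,1)$. Through Lemma \ref{forms}(d), the theorem is also a converse, for these pairs, to the stationarity result of Margossian, Rankin and Saul (2025).

\subsection{The Tail Threshold}

Lightness cannot be replaced by a sub-Gaussian bound with any fixed constant, even for just one of the two laws.

\begin{theorem}{\bf (Sharpness of the Tail Condition)}
For every $\lambda>0$ there is a tame aligned pair $f=\mu*\gamma_1$, $q=\nu*\gamma_1$, with $\nu$ finitely supported and $\int e^{\lambda y^2}d\mu<\infty$, such that $q$ has no centre of symmetry and is not proportional to any power of $f$.
\end{theorem}

\section{The Covariate Cram\'er-Rao Bound and the Converse to Stein's Theorem}

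\begin{definition}{\bf (Adaptive Estimator)}
Estimators $\hat\theta_N$, based on $N$ independent observations from $p(x+\theta)$, are adaptive on $\F$ if $\sqrt N(\hat\theta_N-\theta)$ converges in law to $N(0,\mathbf G_p^{-1})$ for every $\theta\in\R$ and every $p\in\F$.
\end{definition}

Such estimators attain the Covariate Cram\'er-Rao Lower Bound of Cheng and Tong throughout the model. We do not require them to be regular or asymptotically linear.

\begin{theorem}{\bf (Converse to Stein's Theorem)}
Let $\F\subset M$ be a convex model of real-analytic pdfs. Suppose that it contains a tame pair $f=\mu*\gamma_s$, $q=\nu*\gamma_t$, with $\mu,\nu$ light and $q^t/f^s$ non-constant. Then the following are equivalent.
\begin{enumerate}
\item[(a)] There is an adaptive estimator on $\F$.
\item[(b)] $\F$ is aligned.
\item[(c)] All members of $\F$ are symmetric about one point.
\end{enumerate}
\end{theorem}

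Any two distinct finite normal mixtures whose components all have the same variance form such a pair. The other members of $\F$ may have heavy tails and need not be Gaussian mixtures.

\section{Varying the Noise Level and the Dimension}

\subsection{Large Noise Destroys Asymmetric Alignment}

When the noise level varies, a different argument dispenses with tameness and needs only an exponential moment.

\begin{theorem}{\bf (Exceptional Noise Levels)}
Let $\mu\ne\nu$ have no common centre of symmetry, and let $\mathcal T$ be the set of $t>0$ for which $(\mu*\gamma_t,\nu*\gamma_t)$ is aligned.
\begin{enumerate}
\item[(a)] If $\int e^{\lambda|y|}d(\mu+\nu)<\infty$ for some $\lambda>0$, then $\mathcal T$ is bounded.
\item[(b)] If $\mu,\nu$ have bounded support, then $\mathcal T\cap[\varepsilon,\infty)$ is finite for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

Theorem 2 shows that $\mathcal T$ can be non-empty in case (a).

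\subsection{Noise-Closed Models}

\begin{definition}{\bf (Noise-Closed Model)}
A model $\F$ is noise-closed if $f*\gamma_t\in\F$ whenever $f\in\F$ and $t>0$.
\end{definition}

In $\R^n$, the vector $\mathbf v(w)$ is fixed by every orthogonal map that preserves $f$ and $q$. Stein's argument therefore applies to any group of orthogonal maps with no non-zero fixed vector. One might expect such groups to account for all aligned noise-closed convex models.

\begin{theorem}{\bf (Dependence on the Dimension)}
\begin{enumerate}
\item[(a)] On $\R$, a noise-closed convex model is aligned if and only if all its members are symmetric about one point.
\item[(b)] On $\R^5=\R^4\times\R$ there is a law $\mu$ of bounded support such that the convex hull of $\{\mu*\gamma_t:t>0\}$ is noise-closed and aligned, while the only isometries preserving its members are the identity and $(x,y)\mapsto(-x,y)$.
\end{enumerate}
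\end{theorem}

In (b), no symmetry accounts for the orthogonality in the $y$ direction. It comes from two pencils of matrices that have the same spectra but are not orthogonally equivalent. Gordon and Wilson (1997) used this kind of device to construct isospectral manifolds.

\section{Conclusions and future research}

We have studied the convex models that are tangent to the Residual Subspace, with three main findings.
\begin{enumerate}
\item For the Gaussian mixtures of Theorem 1, the Geometric Alignment Postulate is exceptional. It requires a common symmetry or a power relation.
\item The threshold for this rigidity is that the mixing laws be lighter than every Gaussian.
\item In the models of Theorem 3, the Covariate Cram\'er-Rao Lower Bound is attainable throughout the model only in Stein's symmetric case.
\end{enumerate}

\subsection{Future Direction 1: Oscillating Likelihood Ratios}

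We have not removed tameness from Theorem 1 when $s=t$. For two given distinct laws of bounded support, Theorems 1 and 4 prove the dichotomy at all $(s,t)$, except possibly at finitely many points of the diagonal or along a sequence of such points tending to the origin. We expect that there are no exceptions.

\subsection{Future Direction 2: The Critical Dimension}

We do not know whether an aligned noise-closed convex model in dimension two, three or four must be invariant under a group of isometries with a unique fixed point.

\section{Appendix: Proofs of Lemmas and Theorems}

\noindent{\bf Proof of Lemma \ref{forms}:}
\begin{enumerate}
\item {\bf Integrate by parts.} Put $\bar f=(f+q)/2$ and $\lambda=2w-1$, so that $f_w=\bar f(1+\lambda u)$. The field $\bar f\nabla u=\nabla(\bar fu)-u\nabla\bar f$ is integrable. Let $\sigma$ be the image of $\bar f\nabla u\,dx$ under $u$, a finite vector measure carried by $(-1,1)$. For $\phi\in C^1[-1,1]$ and $0\le w\le1$, the function $\phi(u)f_w$ and its gradient are integrable. The gradient therefore has integral zero, which gives
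\begin{equation}\label{parts}
\int\phi(u)\nabla f_w\,dx=-\int\phi'(y)(1+\lambda y)\,d\sigma(y).
\end{equation}

\item {\bf Alignment means $\sigma=0$.} For $0<w<1$, the choice $\phi(y)=2y/(1+\lambda y)$ gives
$$\mathbf v(w)=-2\int\frac{d\sigma(y)}{1+\lambda y}.$$
This is analytic for $|\lambda|<1$. It vanishes identically if and only if all moments of $\sigma$ vanish, that is, $\sigma=0$.

\item {\bf Conditions (b) and (c).} By \eqref{parts} with $w=0$, (b) says that $(1-y)\,d\sigma$ has zero moments, which again means $\sigma=0$. Also, (b) says that the image of $\nabla f\,dx$ under $u$ is zero. This is (c), since $u$ and $q/f$ determine each other.

\item {\bf Condition (d).} Translation of $f$ is differentiable in $L^1$, and $\varphi'$ is bounded and continuous. So the gradient of the divergence at $a=0$ is $\int\varphi'(f/q)\nabla f\,dx$, and (c) implies (d). The choices $\varphi'(y)=(y/(1+y))^k$ give $\varphi'(f/q)=((1-u)/2)^k$, so (d) implies (b). \qed
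\end{enumerate}

\noindent{\bf Proof of Lemma \ref{joint}:}

For $a_1,\dots,a_k>0$, the sum $\sum a_iq_i$ is a multiple of a member of the model. Lemma \ref{forms}(c) gives
$$\int\exp\Big(-\sum_i a_iq_i/f\Big)\nabla f\,dx=0.$$
By uniqueness of Laplace transforms, the image of $\nabla f\,dx$ under $(q_1/f,\dots,q_k/f)$ is zero. Cylinder sets determine a finite signed measure on $\R^{\mathbb N}$, so the same holds for the whole sequence. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{small}:}
\begin{enumerate}
\item {\bf Part (a).} The entire function $H(w)=E(\sqrt w)E(-\sqrt w)=\sum h_kw^k$ has exponential type zero and is $O(e^{-\delta w/2})$ on the positive axis. Its Laplace transform is thus holomorphic for $\mathrm{Re}\,\zeta>-\delta/2$. For $\mathrm{Re}\,\zeta>0$ it equals $\sum k!\,h_k\zeta^{-k-1}$, and this series converges for all $\zeta\ne0$ because the type is zero. The transform therefore extends to an entire function that vanishes at infinity. Hence $H\equiv0$ and $E\equiv0$.

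\item {\bf Part (b).} We have $A(z)=(2\pi s)^{-1/2}\int e^{zy/s-y^2/(2s)}d\mu(y)$. Since $|zy|/s\le\varepsilon|z|^2+y^2/(4\varepsilon s^2)$ for every $\varepsilon>0$, $A$ is small. On the real line $\log A$ is convex, hence bounded below by an affine function, so $\log A=o(x^2)$. By convexity, $(\log A)'(x)$ lies between $(\log A)'(0)$ and $(\log A(2x)-\log A(x))/x$. So it is $o(|x|)$. \qed
\end{enumerate}

In the proofs of Lemmas \ref{tame} and \ref{match} and of Theorems 1 and 3, we write $f=e^{-z^2/(2s)}A$, $q=e^{-z^2/(2t)}B$ and $r=q/f$.

\medskip
\noindent{\bf Proof of Lemma \ref{tame}:}

Since $r$ is analytic, it suffices to show that $r'(x)\ne0$ for large $|x|$.
\begin{enumerate}
\item {\bf Case (a).} Lemma \ref{small}(b) gives $(\log r)'=(1/s-1/t)x+o(|x|)$. In the other cases we may now assume $s=t$.

\item {\bf Case (b).} The numerator $AB'-A'B$ of $r'$ is a finite real exponential sum. It is not identically zero because $f\ne q$. One of its terms dominates at each end.

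\item {\bf Case (c).} We treat $x\to+\infty$; the other end follows by reflection. Put $\rho=d\nu/d(\mu+\nu)$ and $d\Lambda=e^{-y^2/(2s)}d(\mu+\nu)$. Exchanging $\mu$ and $\nu$ if necessary, assume that $\rho$ is non-decreasing on $(b,\infty)$. The value of $q/(f+q)$ at $sx$ is $\int\rho e^{xy}d\Lambda/\int e^{xy}d\Lambda$. Its derivative has the sign of
$$\iint_{y>z}(y-z)(\rho(y)-\rho(z))\,e^{x(y+z)}\,d\Lambda(y)\,d\Lambda(z).$$
Choose $b<b_1\le b_2<b_3$ such that $\rho(b_2)<\rho(b_3)$ and both $[b_1,b_2]$ and $[b_3,\infty)$ have positive mass. Put $Z(x)=\int(1+|y|)e^{xy}d\Lambda$. For $x\ge0$, the set $[b_3,\infty)$ contributes at least a fixed fraction of $Z(x)$.

The region $z\le b$ contributes at most $Ce^{bx}Z(x)$ in absolute value to the double integral. The integrand is non-negative when $z>b$. The region $z\in[b_1,b_2]$, $y\ge b_3$ contributes at least $ce^{b_1x}Z(x)$ with $c>0$. So the integral is positive for large $x$. \qed
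\end{enumerate}

\noindent{\bf Proof of Lemma \ref{match}:}
\begin{enumerate}
\item {\bf List the inverse branches.} By tameness, $c_\infty=r(+\infty)$ exists in $[0,\infty]$. Choose $L$ so that $r'\ne0$ and $r\ne c_\infty$ on $\{|x|\ge L\}$. Let $J=r((L',\infty))$ with $L'>L$. For $L'$ large, $J$ contains no critical value and neither of $r(\pm L)$, and it is either contained in or disjoint from $r((-\infty,-L))$.

For $c\in J$, the real roots of $r(x)=c$ form finitely many analytic branches $x_j(c)$. There is one branch $x_0>L$, at most one branch $x_1<-L$, and possibly some {\it inner} branches in $(-L,L)$, indexed by $j\ge2$. The sign $\epsilon_j$ of $r'(x_j(c))$ is constant. As $c\to c_\infty$, we have $x_0\to+\infty$ and $x_1\to-\infty$. Inner branches can occur only if $0<c_\infty<\infty$. Each then tends to a zero of the analytic function $r-c_\infty$, and is a convergent series in a fractional power of $|c-c_\infty|$.

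\item {\bf Derive a relation among them.} Fix a real-analytic $p\in\F$. Let $I$ be the set of $j$ for which $(p/f)(x_j(c))=(p/f)(x_0(c))$ on all of $J$. For $j\notin I$, this equality holds only on a discrete set. Given a continuous $\psi$ of compact support in $J$, put
$$\phi=\psi(r)\,\mathbf 1\{p/f=(p/f)(x_0(r))\}.$$
Both $\phi$ and $r\phi$ are bounded Borel functions of $(q/f,p/f)$, and hence of $(f/q,p/q)$. Lemma \ref{joint}, applied with base densities $q$ and $f$, gives $\int\phi q'=0$ and $\int\phi rf'=0$. Since $q'-rf'=fr'$, we get $\int\phi fr'=0$. Substitute $c=r(x)$ and let $\psi$ vary. This yields
\begin{equation}\label{branches}
\sum_{j\in I}\epsilon_jf(x_j(c))=0,\qquad c\in J.
\end{equation}

\item {\bf The inner terms cancel on their own.} Let $\Psi(c)$ be the sum of the inner terms in \eqref{branches}, and suppose that $\Psi\not\equiv0$. Then $0<c_\infty<\infty$, so $s=t$ by Lemma \ref{small}(b). As $\Psi$ is a non-zero convergent fractional power series, there is $\kappa>0$ with $|\Psi(c)|\ge|c-c_\infty|^\kappa$ near $c_\infty$.

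Put $R=\min(x_0,|x_1|)$, omitting $x_1$ here and below if it is absent. This is continuous in $c$ and tends to infinity, so it takes all large values. By \eqref{branches} and Lemma \ref{small}(b), for $c$ near $c_\infty$,
$$|c-c_\infty|^\kappa\le f(x_0)+f(x_1)\le e^{-R^2/(4s)}.$$
Now $c$ equals $r(R)$ or $r(-R)$. The small function $E=B-c_\infty A=A\,(r-c_\infty)$ therefore satisfies
$$|E(R)E(-R)|\le e^{-R^2/(4s\kappa)+o(R^2)}.$$
Lemma \ref{small}(a), applied to $E(z)E(-z)$, gives $E\equiv0$. Then $r$ is constant, contrary to tameness. Hence $\Psi\equiv0$.

\item {\bf Match the outer terms.} Since $0\in I$ and $f>0$, relation \eqref{branches} now forces $x_1$ to exist, with $1\in I$, $\epsilon_1=-\epsilon_0$ and $f(x_1)=f(x_0)$. Thus $p(x_1)=p(x_0)$. The map $\iota=x_1\circ r$ does not depend on $p$, and $\iota'(x)=r'(x)/r'(\iota(x))<0$. \qed
\end{enumerate}

\noindent{\bf Proof of Lemma \ref{factor}:}
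\begin{enumerate}
\item {\bf Construct the factor.} Near any $z_0\in\C$ there is a local coordinate $\zeta$ in which $(f,q)=(f(z_0)+\zeta^k,\sum a_j\zeta^j)$. Let $d$ be the greatest common divisor of $k$ and the indices $j$ with $a_j\ne0$. Then $(f,q)$ is a locally injective holomorphic function of $\omega=\zeta^d$.

Such injective germs, taken up to a change of parameter, are the function elements of Weyl (1964, Chapter I). They form a Hausdorff complex manifold of dimension one, on which $\omega$ is a chart and the two coordinates $F_1,F_2$ are holomorphic. Let $W(z_0)$ be the element obtained at $z_0$. Locally $W$ is $\zeta\mapsto\zeta^d$, so it is holomorphic, and $f=F_1\circ W$, $q=F_2\circ W$. The map $\iota$ extends locally to a change of parameter that preserves $(f,q)$. Hence $W\circ\iota=W$.

\item {\bf Identify its range.} The image $\Omega=W(\C)$ is a connected Riemann surface. It is not compact, because $F_1$ is non-constant. Its universal cover is not the disc, because otherwise $W$ would lift to a bounded non-constant entire function. By the uniformization theorem, $\Omega$ is isomorphic to $\C$ or $\C\setminus\{0\}$. \qed
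\end{enumerate}

\noindent{\bf Proof of Theorem 1:}

Examples 1 and 2 prove sufficiency. For necessity we use two classical theorems about non-constant entire functions $\Phi$ and $V$.
\begin{itemize}
\item {\it Wiman} (see Boas, 1954, Chapter 3): if $\Phi$ has order less than $1/2$, then $\limsup_{R\to\infty}\min_{|z|=R}|\Phi(z)|=\infty$.
\item {\it P\'olya} (1926): if $\Phi\circ V$ has finite order, then $V$ is a polynomial or $\Phi$ has order zero.
\end{itemize}
Suppose that the pair is aligned. It is tame, by hypothesis or by Lemma \ref{tame}(a). Lemma \ref{match}, applied to the segment from $f$ to $q$, gives $\iota$. Lemma \ref{factor} then gives $\Omega,W,F_1,F_2$.
\begin{enumerate}
\item {\bf A bounded factor gives the power relation.} Suppose that $\Omega=\C$ and $W$ is bounded on $[0,\infty)$. The cluster set of $W(x)$ as $x\to+\infty$ is connected and lies in the zero set of $F_1$. So $W(x)\to w_0$, where $F_1$ and $F_2$ vanish to some orders $k,l\ge1$. In particular, $|W(x)-w_0|=O(f(x)^{1/k})$.

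Near $w_0$, the function $kF_2'/F_2-lF_1'/F_1$ is bounded, while $F_1'/F_1\sim k/(w-w_0)$. Hence
$$k\frac{q'}q-l\frac{f'}f=O(f^{1/k})\,\frac{f'}f\qquad(x\to+\infty).$$
Here $f'/f=O(x)$. After multiplication by $AB$, the left side becomes the small function $(l/s-k/t)zAB+kAB'-lA'B$, and the right side still has Gaussian decay. By Lemma \ref{small}(a) both sides vanish, so $q^k/f^l$ is constant. Lemma \ref{small}(b) gives $k/t=l/s$, and (b) follows.

\item {\bf Otherwise there is a polynomial factor.} If $\Omega=\C$, put $V=W$ and $\Phi_i=F_i$. If $\Omega=\C\setminus\{0\}$, write $W=e^V$ and put $\Phi_i=F_i\circ\exp$. In both cases $f=\Phi_1\circ V$ and $q=\Phi_2\circ V$, with entire factors.

The function $\Phi_1$ is bounded on an unbounded connected set: $W([0,\infty))$ in the first case, and the imaginary axis in the second. By Wiman's theorem its order is at least $1/2$. Since $f$ has order at most $2$, P\'olya's theorem shows that $V$ is a polynomial. Let $d\ge1$ be its degree.

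\item {\bf The degree is not one.} From $W\circ\iota=W$ we see that $V\circ\iota-V$ is constant. If $d=1$, this gives $\iota'=1$, whereas $\iota'<0$.

\item {\bf The degree is at most two.} Suppose that $d\ge3$, and let $\omega=e^{2\pi i/d}$. For large $|z|$, the roots of $V(z_j)=V(z)$ are $z_j=\omega^jz+O(1)$, $0\le j<d$. Since $\sum_j\omega^{2j}=0$, some $j$ has $\mathrm{Re}(\omega^{2j}z^2)\ge0$. For that $j$,
$$|f(z)|=|f(z_j)|=e^{-\mathrm{Re}(z_j^2)/(2s)}|A(z_j)|\le e^{o(|z|^2)}.$$
So $f$ is itself small. It has Gaussian decay on the real axis, which contradicts Lemma \ref{small}(a).

\item {\bf The centre is real.} Thus $d=2$, and $f,q$ are both invariant under $z\mapsto2m-z$ for some $m\in\C$. As $f$ is real on $\R$, it is also invariant under $z\mapsto2\bar m-z$, and hence under translation by $4i\,\mathrm{Im}\,m$. But $|f(x+iy)|\le(2\pi s)^{-1/2}e^{y^2/(2s)}$, so $f$ is bounded on horizontal strips. If $m$ were not real, $f$ would be bounded and so constant. Therefore $m\in\R$, and (a) holds.
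\end{enumerate}
Finally, when $s=t$, alternative (b) would give $f=q$. \qed

\medskip
\noindent{\bf Proof of Theorem 2:}

Take an integer $k>2\lambda$, and put
$$p(x)=\tfrac13\gamma_{k+1}(x+1)+\tfrac23\gamma_{k+1}(x-1),\qquad f\propto p^k+p^{k+1},\qquad q\propto p^{k+1}.$$
The power $p^j$ is a finite positive combination of normal densities of variance $(k+1)/j$. So $q=\nu*\gamma_1$ with $\nu$ finitely supported. Also $f=\mu*\gamma_1$, where $\mu$ is a finite mixture of atoms and normal laws of variance $1/k$. Hence $\int e^{\lambda y^2}d\mu<\infty$.

The pair is aligned by Example 2. It is tame, because $q/f\propto p/(1+p)$ and the analytic function $p'$ has no zeros outside $[-1,1]$. The third central moment of $p$ is non-zero, so neither $p$ nor $q$ is symmetric. Finally, $y^{k+1}$ is not proportional to a power of $y^k+y^{k+1}$ on any interval. \qed

\medskip
\noindent{\bf Proof of Theorem 3:}
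\begin{enumerate}
\item {\bf (b) implies (c).} By Theorem 1, $f$ and $q$ are symmetric about some $m$. Take $\iota$ from Lemma \ref{match}. For large $x$, both $\iota(x)$ and $2m-x$ lie in a left half-line on which $r$ is injective, and $r$ has the value $r(x)$ at both. So $\iota(x)=2m-x$. Every $p\in\F$ then satisfies $p(2m-x)=p(x)$ for large $x$, and hence for all $x$ by analyticity.

\item {\bf (c) implies (a).} Stone (1975) gives one sequence of estimators of the centre whose normalized error is asymptotically $N(0,\mathbf G_p^{-1})$ for every symmetric $p\in M$. Here the centre is $m-\theta$, with $m$ known.

\item {\bf (a) implies (b).} Take distinct $p_0,p_1\in\F$ and consider the model $p_w(x+\theta)$, $0<w<1$. Its root density is $C^1$ in $(\theta,w)$, and its information matrix is continuous by dominated convergence. So it is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

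The matrix is singular only if $p_1-p_0=ap_w'$ for some $a\ne0$. This happens for at most one $w$. Indeed, $ap_w'=\tilde ap_{\tilde w}'$ implies $ap_w=\tilde ap_{\tilde w}$, then $a=\tilde a$ by integration, and so $w=\tilde w$. Remove this value if it exists.

In such a model, if the normalized error of an estimator has a limit law at every parameter, then the limiting variance is at least $\mathbf I_{eff}^{-1}$ at almost every parameter (van der Vaart, 1998, Theorem 8.9). By (a) and \eqref{eff}, $\mathbf v(w)=0$ for almost every $w$. By continuity this holds for all $w$. \qed
\end{enumerate}

\noindent{\bf Proof of Theorem 4:}
\begin{enumerate}
\item {\bf Rescale.} Put $\tau=1/t$ and $x=t\xi$. Define
$$A(\xi,\tau)=\int e^{\xi y-\tau y^2/2}d\mu(y),\qquad B(\xi,\tau)=\int e^{\xi y-\tau y^2/2}d\nu(y).$$
These functions are smooth for $|\xi|<\lambda$ and $\tau\ge0$, with one-sided derivatives at $\tau=0$. The log likelihood ratio is $U=\log(B/A)$. Up to a factor depending only on $t$, the density $\mu*\gamma_t(x)$ equals
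$$F(\xi,\tau)=e^{-\xi^2/(2\tau)}A(\xi,\tau)=\int e^{-(\xi-\tau y)^2/(2\tau)}d\mu(y).$$
The function $U_0=U(\cdot,0)$ is analytic and vanishes at $0$. It is non-constant because $\mu\ne\nu$. Choose $0<\delta<\lambda$ such that $U_0'(\xi)\ne0$ for $0<|\xi|\le\delta$. Splitting the last integral at $|y|=\delta/(2\tau)$ gives
\begin{equation}\label{tail}
\int_{|\xi|>\delta}|\partial_\xi F|\,d\xi\le2e^{-\delta^2/(8\tau)}+2\mu\{|y|>\delta/(2\tau)\}=O(e^{-\delta^2/(8\tau)}).
\end{equation}
The same bound follows for $F(\pm\delta,\tau)$.

\item {\bf Localize the alignment relation.} Suppose that alignment holds along a sequence $\tau_k\to0$. Fix any $\xi\in(0,\delta/4)$ so small that $|U_0(\xi)|<|U_0(-\delta)|$. In $[-\delta,\delta]$, the equation $U_0(\eta)=U_0(\xi)$ has the simple root $\xi$ and at most one other root, which is simple and lies in $(-\delta,0)$. For small $\tau$, the equation $U(\eta,\tau)=U(\xi,\tau)$ has the same number of roots there. The second root $\eta(\tau)$, if present, is $C^1$ up to $\tau=0$.

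By Lemma \ref{forms}(c), at $\tau=\tau_k$ the derivative of $F(\cdot,\tau)$ has integral zero over the set where $U(\cdot,\tau)>U(\xi,\tau)$. With \eqref{tail}, this gives
$$F(\xi,\tau_k)-F(\eta(\tau_k),\tau_k)=O(e^{-\delta^2/(8\tau_k)}),$$
where the second term is omitted if there is no second root. Since $F(\xi,\tau)\ge ce^{-\delta^2/(32\tau)}$, the second root must exist, and the ratio of the two terms tends to $1$ exponentially fast. The $C^1$ function
$$D(\tau)=\tau\log\frac{F(\xi,\tau)}{F(\eta(\tau),\tau)}=\frac{\eta(\tau)^2-\xi^2}2+\tau\log\frac{A(\xi,\tau)}{A(\eta(\tau),\tau)}$$
therefore satisfies $D(0)=D'(0)=0$.

\item {\bf Read off the symmetry.} The equation $D(0)=0$ gives $\eta(0)=-\xi$. This holds for all small $\xi>0$, so $U_0$ is even. Put $a=\log A(\cdot,0)$ and $\Delta(\xi)=a(\xi)-a(-\xi)$. Then $D'(0)=0$ reads $\xi\eta'(0)=\Delta(\xi)$.

Since $\partial_\tau A=-\frac12\partial_\xi^2A$, and similarly for $B$, we have
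$$\partial_\tau U(\cdot,0)=-\tfrac12\big(U_0''+(U_0')^2\big)-a'U_0'.$$
Differentiate $U(\eta(\tau),\tau)=U(\xi,\tau)$ at $\tau=0$. The even terms cancel, and division by $U_0'(\xi)$ leaves $\eta'(0)=a'(\xi)+a'(-\xi)=\Delta'(\xi)$. Thus $\xi\Delta'=\Delta$, so $\Delta(\xi)=2m\xi$ for a constant $m$.

Both $\log A(\xi,0)-m\xi$ and $\log B(\xi,0)-m\xi$ are now even near $0$. By uniqueness of moment generating functions, $\mu$ and $\nu$ are symmetric about $m$. This contradiction proves (a).

\item {\bf Use analyticity in the noise level.} Suppose that both supports lie in $[-L,L]$. For real $\xi$ and complex $\tau$ with $\mathrm{Re}\,\tau>0$ and $L^2|\mathrm{Im}\,\tau|<2\pi/3$,
$$\mathrm{Re}\,(A+B)(\xi,\tau)\ge\tfrac12(A+B)(\xi,\mathrm{Re}\,\tau).$$
So $u=(B-A)/(B+A)$ is holomorphic in $\tau$, with $|u|\le2$. Also $\partial_\xi F$ has Gaussian decay in $\xi$, locally uniformly in $\tau$. Each moment $\int u^k\partial_\xi F\,d\xi$ is therefore holomorphic in $\tau$. If $\mathcal T$ had an accumulation point in $(0,\infty)$, all these moments would vanish identically. Lemma \ref{forms}(b) would give $\mathcal T=(0,\infty)$, contrary to (a). Together with (a), this proves (b). \qed
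\end{enumerate}

\noindent{\bf Proof of Theorem 5(a):}

Example 1 proves sufficiency. Suppose that $\F$ is aligned, and take $f,q\in\F$.
\begin{enumerate}
\item {\bf Find two indistinguishable points.} Put $p=f*\gamma_1$. Let $T(x)$ list the ratios $(f*\gamma_t)(x)/p(x)$ and $(q*\gamma_t)(x)/p(x)$ for all rational $t>0$. If this continuous map were injective, the indicator of any compact interval would be a Borel function of $T$. Lemma \ref{joint} would then give $p'=0$, which is impossible.

So $T(a)=T(b)$ for some $a<b$. With $\kappa=p(a)/p(b)$, continuity in $t$ gives $(f*\gamma_t)(a)=\kappa\,(f*\gamma_t)(b)$ for all $t>0$, and likewise for $q$. Multiplying by $\sqrt{2\pi t}$ and letting $t\to\infty$ shows that $\kappa=1$.

\item {\bf Deduce symmetry.} Let $X$ have pdf $f$ or $q$. By uniqueness of Laplace transforms, $|X-a|$ and $|X-b|$ have the same law. With $m=(a+b)/2$, the identity $E\cos(\xi(X-a))=E\cos(\xi(X-b))$ becomes
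$$\sin\big(\xi(b-a)/2\big)\,E\sin(\xi(X-m))=0.$$
By continuity, the characteristic function of $X-m$ is real. So $f$ and $q$ are both symmetric about $m$. A pdf has at most one centre of symmetry, so $m$ is the same for all pairs. \qed
\end{enumerate}

\noindent{\bf Proof of Theorem 5(b):}
\begin{enumerate}
\item {\bf Choose two quadratic forms.} On $\R^4$, let $P(x)=x^TK_1x$ and $Q(x)=x^TK_2x$, where
$$K_1=\mathrm{diag}(1,-1,2,-2),\qquad K_2=\begin{pmatrix}0&-1&1&1\\-1&0&1&1\\1&1&0&1\\1&1&1&0\end{pmatrix}.$$
Let $d_1,\dots,d_4$ be the diagonal entries of $\alpha I+\beta K_1$. In $\det(\alpha I+\beta K_1+\zeta K_2)$, the coefficient of $\zeta$ is zero, and that of $\zeta^3$ is $2(d_1+d_2-d_3-d_4)=0$. So for $(\alpha,\beta,\zeta)$ near $(1,0,0)$,
$$\int e^{-\alpha\|x\|^2-\beta P-\zeta Q}dx=\pi^2\det(\alpha I+\beta K_1+\zeta K_2)^{-1/2}$$
is even in $\zeta$. By uniqueness of Laplace transforms, the image of Lebesgue measure under $(\|x\|^2,P,Q)$ is invariant under $Q\mapsto-Q$.

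\item {\bf Define the model.} Write $z=(x,y)\in\R^5$. Let $\mu$ have density proportional to $1+(P+yQ)/10$ on the unit ball. This is positive there, since $|P|\le2$ and $|Q|\le3$. The convex hull $\F$ of the densities $\mu*\gamma_t$ is noise-closed. The polynomials $P$ and $yQ$ are homogeneous and harmonic. By the Funk-Hecke formula, convolution with $\gamma_t$ takes a radial multiple of such a polynomial to another radial multiple of it. So every $f\in\F$ has the form
$$f=a(\|z\|^2)+b(\|z\|^2)P+c(\|z\|^2)\,yQ,$$
with $a,b,c$ smooth on $(0,\infty)$.

\item {\bf Check alignment.} Take $f,q\in\F$ and a bounded Borel function $\phi$. The ratio $q/f$ is even in $x$ and $\nabla_xf$ is odd in $x$, so $\int\phi(q/f)\nabla_xf\,dz=0$. Both $q/f$ and
$$\partial_yf=2y\,(a'+b'P+c'yQ)+cQ$$
are functions of $(\|x\|^2,P,Q,y)$. The substitution $(Q,y)\mapsto(-Q,-y)$ fixes the first and changes the sign of the second. By Step 1 it preserves the image of Lebesgue measure. Hence $\int\phi(q/f)\partial_yf\,dz=0$, and $\F$ is aligned by Lemma \ref{forms}.

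\item {\bf Compute the symmetries.} Gaussian convolution is injective and commutes with isometries, so an isometry that preserves $\mu*\gamma_1$ preserves $\mu$. It then preserves the unit ball and is orthogonal. By homogeneity it preserves $P$ and $yQ$ separately. On $\R^5$ the form $P$ has the distinct eigenvalues $1,-1,2,-2,0$. So the isometry is diagonal, with signs $\epsilon_1,\dots,\epsilon_5$.

Invariance of $yQ$ requires $\epsilon_5\epsilon_i\epsilon_j=1$ for $1\le i<j\le4$. Multiplying the three equations with $i,j\le3$ gives $\epsilon_5=1$. Then $\epsilon_1=\dots=\epsilon_4$. \qed
\end{enumerate}

\end{document}
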